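# Iterated Plug-in Smoothing in Penalized Signal Regression: An Oracle Inequality and Its Limits

Claude

*Autonomous unpublished manuscript*

The penalty parameter in signal regression can be chosen by substituting a pilot estimate into the formula for the mean integrated squared error (MISE). Reiss and Ogden observed that the result tends to be smoother than the pilot, and so took one such step from the unpenalized fit. We ask what happens if the step is repeated until it produces no further smoothing. We assume Gaussian errors and a coefficient function in the span of the basis. Suppose that the basis has at most $n/2$ elements, and that the signal covariance and the penalty are comparable to suitable power laws in a common basis; they need not commute. Then the repeated rule attains the minimum MISE for every coefficient function, up to a constant factor and a term of order $1/n$. Logarithmically many steps suffice, whereas a fixed number of steps improves on the unpenalized fit by at most a constant factor when the minimum MISE is of smaller order. For exact commuting power laws, penalties of order at most three, and a minimum MISE strictly between the parametric and unpenalized orders, the worst asymptotic factor lies between 3.6 and 6. For a ridge penalty and eigenvalues $\exp(-j^\zeta)$, the MISE bound holds if $\zeta<1/2$ and fails if $1/2<\zeta\le1$.

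KEY WORDS: Functional linear model; Ill-posed problem; Mean integrated squared error; Ridge regression; Roughness penalty.

## 1. INTRODUCTION

Let $y$ contain $n$ scalar responses, and let the rows of the column-centered $n\times N$ matrix $X$ be the corresponding signals. We wish to recover the coefficient function $\omega$ in the model

$$y=\alpha1+X\omega+\varepsilon,\qquad \varepsilon\sim N(0,\sigma^2I).$$

The penalized B-spline expansion (PBSE) and regularized-regression functional principal component regression (FPCR$_R$) both give estimates of the form

$$\hat\omega(\lambda)=G(S+\lambda Q)^{-1}G^TX^Ty,\qquad S=G^TX^TXG,\tag{1}$$

where $G$ is an $N\times A$ basis matrix and $Q$ is a penalty matrix. Cross-validation tunes $\lambda$ for prediction. When $\omega$ itself is of interest the natural criterion is $\mathrm{MISE}(\lambda)=E\|\hat\omega(\lambda)-\omega\|^2$, whose minimizer can be of a different order (Wahba and Wang 1990).

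Following Wand (1999), Reiss and Ogden (2007, sec. 5.4) derived the equation for a critical point of the MISE and replaced $\omega$ in it by $\hat\omega(0)$. They chose this pilot because they had found empirically that plugging in an estimate yields a smoother one. The rule was not a success. It was dropped for PBSE, and for FPCR$_R$ its errors in their table 2 are 75–96% of those of the unpenalized fit. Their observation nevertheless raises a question. If each step smooths, where does repetition lead? It might stall while the estimate is still mostly noise, or it might go on until the signal is erased.

Iterations of this kind are old. Hoerl and Kennard (1976) iterated a ridge formula, and Hemmerle (1975) found the limit when each coordinate has its own penalty. Scott, Tapia, and Thompson (1977) and Bernacchia and Pigolotti (2011) used related ideas for densities. The closest proposal is that of Wong and Chiu (2015), who repeatedly minimized an estimated mean squared error for ridge regression and assessed the result numerically. Benvenuto and Jin (2020) and Timmermans and Alvarez (2026) proved convergence of other iterations aimed at prediction. We know of no oracle inequality for the iterated MISE plug-in rule, even with a ridge penalty.

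Such inequalities are known for specially constructed rules. Unbiased risk estimation and its penalized versions apply to diagonal problems (Cavalier, Golubev, Picard, and Tsybakov 2002; Golubev 2010), although Golubev noted that his bound can be uninformative for ordinary ridge regression. Comte and Johannes (2012) obtained adaptive projection estimates in the functional linear model. The most general results that we know are those of Spokoiny and Willrich (2019) and, for spectral filters, Li and Werner (2024). These authors compare all pairs of candidate fits, using critical values computed from tail quantiles, and bound the risk by that at a deterministic bias–variance balance point.

We make three contributions. First, we show that the plug-in step needs no such calibration. Under a regularity condition on the variance curve, its iterates satisfy a finite-sample oracle inequality. For power-law designs the benchmark is the minimum MISE itself, with no logarithmic loss, with $\sigma^2$ estimated, and without assuming that $S$ and $Q$ commute. Second, we bound the progress made by each step, which shows why one step is not enough. Third, for commuting designs we obtain an explicit constant under exact power laws, and locate the rate of eigenvalue decay at which the ridge version breaks down.

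Sections 2 and 3 describe the rule. Section 4 treats general designs, Section 5 treats orthogonal ones, and Section 6 discusses limitations. Proofs are in the Appendix.

## 2. INGREDIENTS

### 2.1 Penalized Estimates in Diagonal Form

Throughout, $X$, $G$, and $Q$ are fixed, $S$ is nonsingular, $Q\ne0$ is nonnegative definite, and $\nu=n-A-1\ge1$. We assume that $\omega$ lies in the column space of $G$.

Choose $\Gamma$ with $\Gamma^TS\Gamma=I$ and $\Gamma^TQ\Gamma=\mathrm{diag}(q_1,\dots,q_A)$, where $q_1\le\dots\le q_A$. Let $\psi_j$ be the columns of $G\Gamma$, and put $z=\Gamma^TG^TX^Ty$. Then

$$z\sim N(\theta,\sigma^2I),\qquad \omega=\sum\theta_j\psi_j,\qquad \hat\omega(\lambda)=\sum\frac{z_j\psi_j}{1+\lambda q_j}.$$

The $\psi_j$ are not orthogonal in general. When they are, as happens if $G^TG=I$ and $SQ=QS$, we call the design *orthogonal*.

Coordinates with $q_j=0$ contribute an error $e_0$ that does not depend on $\lambda$. We write $e(\lambda)=\hat\omega(\lambda)-\omega-e_0$, and from now on vectors and sums run over the coordinates with $q_j>0$ unless stated otherwise. Let $M=(\psi_j^T\psi_k)$, $m_j=M_{jj}$, and $\langle u,w\rangle_M=u^TMw$. Let $h_\lambda$ have entries $(1+\lambda q_j)^{-1}$, with $h_\infty=0$. Products of vectors are taken entrywise, and the index $j$ is often omitted. Then

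$$\mathrm{MISE}(\lambda)=E\|e_0\|^2+\|(1-h_\lambda)\theta\|_M^2+\sigma^2V(\lambda),\qquad V(\lambda)=\sum mh_\lambda^2.\tag{2}$$

### 2.2 The Plug-in Step

Let $s^2=\|y-\bar y1-X\hat\omega(0)\|^2/\nu$, which is independent of $z$. Substituting $s^2$ and the pilot $\hat\omega(\lambda)$ into (2), and omitting the constant term, gives the estimated MISE at a candidate value $\ell$:

$$\hat R(\ell;\lambda)=\|(1-h_\ell)h_\lambda z\|_M^2+s^2V(\ell).$$

With $U(\ell)=\sum mh_\ell^2(1-h_\ell)=-\ell V'(\ell)/2$, we have

$$D(\ell,\lambda):=\frac\ell2\frac{\partial\hat R}{\partial\ell}=\big\langle(1-h_\ell)h_\lambda z,\;h_\ell(1-h_\ell)h_\lambda z\big\rangle_M-s^2U(\ell).\tag{3}$$

Setting $D=0$ gives equation (8) of Reiss and Ogden (2007). Almost surely $D<0$ for small $\ell>0$, because the first term is $O(\ell^2)$ and the second is of order $\ell$. Let $\Phi(\lambda)$ be the smallest positive root, or $\infty$ if there is none. Thus $\hat R(\cdot\,;\lambda)$ decreases on $[0,\Phi(\lambda)]$.

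## 3. THE ITERATED PLUG-IN RULE

We repeat the step for as long as it calls for more smoothing:

$$\lambda_0=0,\qquad\lambda_{k+1}=\max\{\lambda_k,\Phi(\lambda_k)\},\qquad\lambda_\infty=\lim_k\lambda_k.\tag{4}$$

The original plug-in estimate corresponds to $\lambda_1$.

Two algebraic facts underlie the analysis. The first keeps the iteration moving. The expected contribution of the noise to the inner product in (3) is

$$\sigma^2\sum m\,(\ell qh_\lambda^2)\,h_\ell^2(1-h_\ell),\qquad\text{and}\qquad \ell qh_\lambda^2\le\frac{\ell}{4\lambda}.\tag{5}$$

At $\ell=\lambda$, therefore, noise supplies on average at most a quarter of what is needed for a root.

The second fact limits how far the iteration can go. For $0\le\lambda<\ell\le\infty$,

$$h_\lambda-h_\ell=\Big(1-\frac\lambda\ell\Big)(1-h_\ell)h_\lambda,\qquad(1-h_\lambda)h_\ell=\frac\lambda\ell(1-h_\ell)h_\lambda.\tag{6}$$

So each step moves the estimate by a fraction of the estimated bias, and exchanging pilot and candidate merely rescales that bias. These are identities between vectors, so they can be used whatever $M$ may be.

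## 4. RESULTS FOR GENERAL DESIGNS

### 4.1 A Finite-Sample Oracle Inequality

Let $\lambda_-$ and $\lambda_+$ be the reciprocals of the largest and smallest positive $q_j$. For $\lambda\le\ell$ it is always true that $1\le V(\lambda)/V(\ell)\le(\ell/\lambda)^2$. We assume that neither extreme is approached: for some $\kappa\ge1$ and $0<\gamma\le1$,

$$\kappa^{-1}(\ell/\lambda)^\gamma\le\frac{V(\lambda)}{V(\ell)}\le\kappa(\ell/\lambda)^{2-\gamma}\qquad(\lambda_-\le\lambda\le\ell\le\lambda_+).\tag{V}$$

This condition involves only the design.

Let $v(\lambda)$ be the largest eigenvalue of $\mathrm{cov}\{e(\lambda)\}/\sigma^2$. Then $d(\lambda)=V(\lambda)/v(\lambda)\ge1$ is the effective number of directions in which the estimate varies. We measure bias by

$$B(\lambda)=\max\big\{\|u(1-h_\lambda)\theta\|_M:\ |u_j|\le1\text{ for all }j\big\}.$$

This function is nondecreasing, and for orthogonal designs it is the norm of the bias. Finally, let $\mathcal G=\{\lambda_-,2\lambda_-,4\lambda_-,\dots\}\cap[\lambda_-,\lambda_+]$ and $k_0=2+\log_2(\lambda_+/\lambda_-)$.

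**Theorem 1.** *Assume (V). For any $\lambda^\circ\in[0,\lambda_+]$, put $R^\circ=B(\lambda^\circ)^2+\sigma^2V(\lambda^\circ)$. The following hold with constants $C,c>0$ depending only on $\kappa$ and $\gamma$.*

*(a)*
$$E\sup_{k_0\le k\le\infty}\|e(\lambda_k)\|^2\le C\Big\{R^\circ+\sigma^2\sum_{\mu\in\mathcal G}V(\mu)e^{-cd(\mu)}+\sigma^2V(0)e^{-c\nu}\Big\}.$$

*(b) With probability at least $1-Ce^{-c\nu}-C\sum e^{-cd(\mu)}$, where the sum is over $\mu\in\mathcal G$ with $\mu\le\max(\lambda^\circ,\lambda_-)$,*

- *$\lambda_{k+1}>2\lambda_k$ whenever $\sigma^2V(\lambda_k)\ge CR^\circ$;*
- *$\|e(\lambda_k)\|^2+\sigma^2V(\lambda_k)\le CR^\circ$ for all $k_0\le k\le\infty$;*
- *$\|e(\lambda_k)\|^2\ge C^{-k-1}\sigma^2V(0)-CR^\circ$ for all $k$.*

The first assertion of (b) proves the empirical observation of Reiss and Ogden for iterates that are still much too variable. The second says that the smoothing ends in the right place. The third says that reaching that place takes a number of steps at least of order $\log\{\sigma^2V(0)/R^\circ\}$ when this ratio is large.

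The theorem makes no assumption about the angles between the $\psi_j$. A roughness ball $\{\theta:\sum q_j\theta_j^2\le t\}$ is closed under the multiplications that define $B$, so $B$ and the actual bias have the same supremum over it. Thus, up to a constant and the remainder in (a), the rule matches the best worst-case MISE attainable by any $\lambda\le\lambda_+$, on every such ball at once.

### 4.2 Power-Law Designs

By a change of basis we may take $G^TG=I$ and $Q$ diagonal. We write $\asymp$ for two-sided bounds up to constants, in the nonnegative definite ordering in the case of matrices. Suppose that $j_0<A\le n/2$ and

$$Q_{jj}=0\ \ (j\le j_0),\qquad Q_{jj}\asymp j^{2r}\ \ (j>j_0),\qquad S\asymp n\,\mathrm{diag}(j^{-a}),\tag{7}$$

where $a,r\ge0$ and $a+4r>1$. A second-derivative penalty corresponds to $r=j_0=2$, and ridge regression to $r=j_0=0$.

Condition (7) is the usual link condition of inverse problems (Natterer 1984). It allows for the sampling variation that prevents $S$ from commuting with $Q$. Indeed, if the signals are iid Gaussian with $\mathrm{cov}(G^Tx_i)\asymp\mathrm{diag}(j^{-a})$, then the condition on $S$ holds except on an event of exponentially small probability (Davidson and Szarek 2001).

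**Corollary 1.** *Under (7), for every $\omega$ in the column space of $G$,*

$$E\|\hat\omega(\lambda_\infty)-\omega\|^2\le C\Big\{\min_{0\le\lambda\le\infty}\mathrm{MISE}(\lambda)+\frac{\sigma^2}n\Big\},\tag{8}$$

*where $C$ depends only on $a,r,j_0$, and the constants in (7). The same bound holds after $k_0=O(1+\log A)$ steps. If $A\to\infty$ and $\min\mathrm{MISE}=o\{\mathrm{MISE}(0)\}$, then for each fixed $k$ there is $c_k>0$ such that*

$$P\big\{\|\hat\omega(\lambda_k)-\omega\|^2\ge c_k\,\mathrm{MISE}(0)\big\}\to1.$$

No smoothness of $\omega$ is assumed in (8).

## 5. RESULTS FOR ORTHOGONAL DESIGNS

For orthogonal designs the limit is the first self-consistent value of $\lambda$. Define

$$F(\lambda)=D(\lambda,\lambda)=\sum mz^2h_\lambda^3(1-h_\lambda)^2-s^2U(\lambda).$$

**Proposition 1.** *If the design is orthogonal, then $\lambda_\infty$ is the smallest positive root of $F$, or $\infty$ if there is none.*

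With a single coordinate, a root exists exactly when $z^2\ge4s^2$. This is the threshold found by Hemmerle (1975).

### 5.1 The Size of the Constant

**Theorem 2.** *Let $G^TG=I$, $S=n\,\mathrm{diag}(j^{-a})$, $Q=\mathrm{diag}(j^{2r})$, and $A\le n/2$, where $a\ge0$, $0\le r\le3$, and $a+4r>1$. Let $A$ and $\omega$ vary with $n$ so that $R=\min\mathrm{MISE}$ satisfies $nR/\sigma^2\to\infty$ and $R=o\{\mathrm{MISE}(0)\}$. Then*

$$\|\hat\omega(\lambda_\infty)-\omega\|^2\le\{6+o_p(1)\}R.$$

*The statement is false if 6 is replaced by a number less than 3.6.*

Even perfect tuning for prediction has no such guarantee. In this design take $A=\lfloor n/2\rfloor$ and $\sigma=1$, and let $\omega$ be the first column of $G$. Put $b=a+2r$ and $J=(n/\lambda)^{1/b}$. For $1\le J\le A$, the prediction risk $E\|X(\hat\omega-\omega)\|^2$ is of order $nJ^{-2b}+J$, and the MISE is of order $J^{-2b}+J^{a+1}/n$. When $a>0$, minimizing the former misses the minimum of the latter by a power of $n$.

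### 5.2 Rapidly Decaying Eigenvalues

The next result shows that the terms $V(\mu)e^{-cd(\mu)}$ in Theorem 1 cannot be removed, apart from the value of $c$.

**Theorem 3.** *(a) For any orthogonal design, if $\omega=0$, then for all finite $\mu\ge0$,*

$$E\|e(\lambda_\infty)\|^2\ge8\sigma^2V(\mu)e^{-64d(\mu)}.$$

*(b) Let $G^TG=Q=I$, $S=n\,\mathrm{diag}\{\exp(-j^\zeta)\}$, and $A=\lfloor n/2\rfloor$, with $\sigma$ and $0<\zeta\le1$ fixed.*

1. *If $\zeta<1/2$, then (8) holds with $C$ depending only on $\zeta$.*
2. *If $\zeta>1/2$ and $\omega=0$, then $E\|\hat\omega(\lambda_\infty)\|^2\to\infty$.*
3. *If $\zeta<1$, then $\|\hat\omega(\lambda_\infty)-\omega\|^2=O_p(\min\mathrm{MISE}+\sigma^2/n)$, uniformly in $\omega$.*
4. *If $\zeta=1$ and $\omega=0$, then $\|\hat\omega(\lambda_\infty)\|\to\infty$ in probability.*

Thus for $1/2<\zeta<1$ the rule is nearly optimal for most samples, although its mean squared error can diverge.

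## 6. DISCUSSION

One might expect a step that favors smoothness to oversmooth when repeated. Under (V), however, the iterates can never travel more than a constant multiple of the current estimated root MISE, whatever the data (Lemma 1). The failures in Theorem 3 are of the opposite kind: one large noise coordinate creates an early fixed point. The curve $d(\lambda)$ measures this danger and can be computed before the responses are seen. When it is small, the calibrated rules of Spokoiny and Willrich (2019) and Li and Werner (2024), which also cover severely ill-posed problems, are preferable.

The assumption that $\omega$ lies in the span of $G$ enters Theorem 1 only through the target and the concentration of $s^2$. The theorem therefore also holds with target $E\hat\omega(0)$, provided that the squared distance from $X\omega$ to the column space of $XG$ is at most a sufficiently small multiple of $\nu\sigma^2$.

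We have not settled the case $\zeta=1/2$ or the exact constant in Theorem 2, and the constants in Theorem 1 are not meant to be of practical size. Our proofs use the smallest root of (3) and hold $s^2$ fixed. They also require a basis that does not depend on $y$, so they do not cover partial least squares or a cross-validated number of components.

## APPENDIX: PROOFS

Take $\sigma=1$ and write $z=\theta+\xi$. In Sections A.1–A.4 we assume (V), and constants depend only on $\kappa$ and $\gamma$.

### A.1 Elementary Bounds

Write $\lambda'=\max(\lambda,\lambda_-)$. For $\lambda\le\lambda_+$, let $\mu(\lambda)$ be the largest point of $\mathcal G$ not exceeding $\lambda'$. Regarding $h_\lambda$ as a function of $q\in[0,q_A]$, we have

$$h_\lambda\le2h_{\lambda'}\le2h_{\mu(\lambda)},\qquad V(\lambda)\le4V(\lambda'),\qquad V\{\mu(\lambda)\}\le4V(\lambda').\tag{A.1}$$

For $\lambda\ge\lambda_+$, the $j$th entry of $h_\lambda$ lies between $1/(2\lambda q_j)$ and $1/(\lambda q_j)$. With (V), this gives

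$$V(\ell)\le4\kappa(\lambda/\ell)^\gamma V(\lambda)\qquad(\lambda_-\le\lambda\le\ell).\tag{A.2}$$

The function $U(\ell)/\ell=\sum mqh_\ell^3$ decreases. Put $L_0=(8\kappa)^{1/\gamma}$. For $\ell\ge\lambda_-$,

$$V(\ell)/2\le V(\ell)-V(L_0\ell)=2\int_\ell^{L_0\ell}\frac{U(u)}u\,du\le2L_0U(\ell).$$

Using the same monotonicity below $\lambda_-$, we obtain, with $c_0=1/(4L_0)$,

$$U(\ell)\ge c_0(\ell/\ell')V(\ell')\qquad(\ell>0).\tag{A.3}$$

### A.2 The Distance Traveled by the Iterates

**Lemma 1.** *For every $z$, every $s^2>0$, and every $i$,*

$$\sum_{k\ge i}\|\hat\omega(\lambda_{k+1})-\hat\omega(\lambda_k)\|\le C\,\hat R(\lambda_i;\lambda_i)^{1/2}.$$

*Proof.* Once two successive iterates agree, the sequence is constant. We therefore consider only indices with $\lambda_{k+1}=\Phi(\lambda_k)>\lambda_k$. Put

$$\rho_k=\lambda_k/\lambda_{k+1},\qquad V_k=V(\lambda_k),\qquad\beta_k=\|(1-h_{\lambda_{k+1}})h_{\lambda_k}z\|_M^2.$$

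By the first identity in (6), step $k$ has length $(1-\rho_k)\sqrt{\beta_k}$.

The function $\hat R(\cdot\,;\lambda_k)$ decreases on $[0,\lambda_{k+1}]$. Compare its value at $\lambda_{k+1}$ with its values at $\lambda_k$, at $0$, and at $\lambda_{k-1}$, using the second identity in (6) for the last. This gives

$$\beta_k\le\hat R(\lambda_k;\lambda_k),\qquad\beta_k\le s^2\{V(0)-V_{k+1}\},\tag{A.4}$$

$$\beta_k\le\rho_{k-1}^2\beta_{k-1}+s^2(V_{k-1}-V_{k+1}).\tag{A.5}$$

Suppose first that $\lambda_i\ge\lambda_-$. Let $\tau_k=\sum_{l=i}^{k-1}(1-\rho_l)$ and $w_k=e^{\gamma\tau_k/2}$. From $1-\rho\le\min\{1,\log(1/\rho)\}$ and (A.2),

$$w_k\rho_{k-1}\le w_{k-1},\qquad w_k\le\sqrt e\,w_{k-1},\qquad w_k^2\le4\kappa V_i/V_k.$$

Multiply (A.5) by $w_k$ and sum over $k>i$, first over a finite range. Since $(x-x')/\sqrt x\le2(\sqrt x-\sqrt{x'})$ for $x\ge x'$, we get

$$\begin{aligned}\sum_{k\ge i}w_k(1-\rho_k)\beta_k&\le\beta_i+s^2\sum_{k>i}w_k(V_{k-1}-V_{k+1})\\&\le\beta_i+Cs^2\sqrt{V_i}\sum_{k>i}\big(\sqrt{V_{k-1}}-\sqrt{V_{k+1}}\big)\le\beta_i+Cs^2V_i.\end{aligned}$$

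Also $\sum_{k\ge i}(1-\rho_k)/w_k\le\sqrt e\int_0^\infty e^{-\gamma\tau/2}d\tau$. By Cauchy–Schwarz the total length is at most $C(\beta_i+s^2V_i)^{1/2}$, and (A.4) completes this case.

Now suppose that $\lambda_i<\lambda_-$, so that $s^2V(0)\le4\hat R(\lambda_i;\lambda_i)$. If $\lambda_{k+1}\le\lambda_-$, then $1-h_\ell^2\le2\ell q$ and (A.4) give $\beta_k\le2s^2V(0)\lambda_{k+1}/\lambda_-$. Because

$$(1-\rho_k)\sqrt{\lambda_{k+1}}\le2\big(\sqrt{\lambda_{k+1}}-\sqrt{\lambda_k}\big),$$

these steps have total length at most $s\sqrt{8V(0)}$. A step that crosses $\lambda_-$ has length at most $s\sqrt{V(0)}$. The first case bounds the remaining length by $Cs\sqrt{V(0)}$, since every $\beta_k\le s^2V(0)$. ∎

### A.3 Steps Taken From a Noisy Pilot

Call a vector $f$ *$(\mu,t)$-bounded* if its entries are $\varphi(q_j)/(1+\mu q_j)$, where $\varphi$ is a rational function of degree at most 3 with $|\varphi|\le t$ on $[0,q_A]$. The next lemma adapts the summation-by-parts argument for ordered smoothers (cf. Kneip 1994) to nondiagonal $M$.

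**Lemma 2.** *For each $\mu$ there is a variable $Z(\mu)$, depending only on $\xi$, such that for all $(\mu,t)$-bounded $f$ and $g$,*

$$\Big|\langle f\xi,g\xi\rangle_M-\sum mfg\Big|\le49t^2Z(\mu).$$

*For each $\epsilon>0$, the event $\mathcal E=\{Z(\mu)>\epsilon V(\mu)\}$ satisfies*

$$P(\mathcal E)\le C_\epsilon e^{-c_\epsilon d(\mu)},\qquad E\{Z(\mu)1_{\mathcal E}\}\le C_\epsilon V(\mu)e^{-c_\epsilon d(\mu)}.$$

*Proof.* Write $h=h_\mu$, and define

$$Y_{il}=\sum_{j\le i,\,k\le l}M_{jk}h_jh_k(\xi_j\xi_k-\delta_{jk}),\qquad Z(\mu)=\max_{i,l}|Y_{il}|.$$

A nonconstant $\varphi$ takes each value at most three times, so its total variation plus its supremum norm is at most $7t$. Summation by parts in both indices gives the first claim.

Let $Y=Y_{AA}$. Then $Y_{ii}=E(Y\mid\xi_j,j\le i)$ and

$$2Y_{iA}=Y+Y_{ii}-E(Y\mid\xi_j,j>i).$$

For $p\ge2$, Doob's inequality thus gives $\|\max_i|Y_{iA}|\|_p\le\frac52\|Y\|_p$. For $i\le l$ we have $Y_{li}=Y_{il}=E(Y_{iA}\mid\xi_j,j\le l)$. Hence $Z\le\max_lE(\max_i|Y_{iA}|\mid\xi_j,j\le l)$, and a second application gives $\|Z\|_p\le5\|Y\|_p$.

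Now $Y$ is a centered weighted sum of independent $\chi_1^2$ variables, whose nonnegative weights have sum $V=V(\mu)$ and maximum $v=v(\mu)$. Therefore $P(|Y|>2\sqrt{vVx}+2vx)\le2e^{-x}$ (Laurent and Massart 2000, lemma 1). It follows that $\|Z\|_p\le CV(\sqrt{p/d}+p/d)$.

Markov's inequality with $p=c_\epsilon d$ bounds $P(\mathcal E)$; if this $p$ is less than 2, the bound is trivial. Cauchy–Schwarz gives the last claim. ∎

**Lemma 3.** *There are constants $\epsilon>0$ and $L\ge2$ with the following property. Suppose that*

$$L\lambda'\le\lambda_+,\qquad|s^2-1|\le\epsilon,\qquad B(L\lambda')^2\le\epsilon V(\lambda'),$$

*and that $Z(\mu)\le\epsilon V(\mu)$ for all $\mu\in\mathcal G$ with $\mu\le2\lambda'$. Then*

$$\max(2\lambda,\lambda_-/2)<\Phi(\lambda)<L\lambda'\qquad\text{and}\qquad\|e(\lambda)\|^2\ge V(\lambda)/4.$$

*Proof.* *Lower bound on $\Phi$.* Let $0<\ell\le\max(2\lambda,\lambda_-/2)$ and $t=\ell/\ell'$. Put $f=(1-h_\ell)h_\lambda=\ell qh_\ell h_\lambda$ and $g=h_\ell f$. On $[0,q_A]$ we have

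$$\ell qh_\lambda^2\le\tfrac12,\qquad\ell qh_\lambda\le2t,\qquad g\le f\le1-h_\ell\le2t(1-h_{\ell'}).$$

The first bound and (5) give $\sum mfg\le U(\ell)/2$. The second shows that $f$ and $g$ are $(\mu(\ell),4t)$-bounded. By Lemma 2, $\|f\xi\|_M$ and $\|g\xi\|_M$ are then at most $Ct\sqrt{V(\ell')}$. Since $\ell'\le2\lambda'$, the third shows that $\|f\theta\|_M$ and $\|g\theta\|_M$ are at most $2tB(\ell')\le4t\sqrt{\epsilon V(\ell')}$.

Expanding (3) and applying Lemma 2 to $\langle f\xi,g\xi\rangle_M$ gives

$$D(\ell,\lambda)\le\tfrac12U(\ell)+C\sqrt\epsilon\,t^2V(\ell')-(1-\epsilon)U(\ell).$$

By (A.3), this is negative if $\epsilon$ is small.

*Upper bound on $\Phi$.* We first show that the pure-noise criterion

$$R_0(\ell)=\sum m(1-h_\ell)^2h_\lambda^2+V(\ell)$$

falls and then rises. Direct expansion gives

$$R_0(\ell)-V(\lambda)=\sum m\big\{h_\ell^2(1-h_\lambda^2)-2h_\lambda^2h_\ell(1-h_\ell)\big\}.$$

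We have $h_\lambda^2h_\ell(1-h_\ell)\ge h_\ell^2(1-h_\ell)-h_\ell^2(1-h_\lambda^2)$. Using this on the right and Cauchy–Schwarz on the left,

$$-2\sqrt{V(\lambda)V(\ell)}\le R_0(\ell)-V(\lambda)\le6\sum mh_\ell^2(1-h_\lambda)-2U(\ell).\tag{A.6}$$

For $\lambda'\le\ell\le\lambda_+$, the inequality $h_\ell(1-h_\lambda)\le(\lambda'/\ell)h_{\lambda'}$ and (V) give

$$\sum mh_\ell^2(1-h_\lambda)\le(\lambda'/\ell)\sqrt{V(\lambda')V(\ell)}\le\sqrt\kappa\,(\lambda'/\ell)^{\gamma/2}V(\ell).$$

Choose $L_1\ge1$ with $6\sqrt\kappa L_1^{-\gamma/2}\le c_0$, and put $c_1=c_0/(8L_1^2)$. Then choose $L\ge2L_1$ with $2\sqrt\kappa L^{-\gamma/2}\le c_1$. By (A.3), (A.6), and (V),

$$R_0(L_1\lambda')\le V(\lambda)-c_0V(L_1\lambda')\le(1-2c_1)V(\lambda),\qquad R_0(L\lambda')\ge(1-c_1)V(\lambda).$$

At both of these values of $\ell$, the vector $f=(1-h_\ell)h_\lambda$ is $(\mu(\lambda),2)$-bounded, and $\|f\theta\|_M^2\le\epsilon V(\lambda)$. By Lemma 2, $|\hat R(\ell;\lambda)-R_0(\ell)|\le C\sqrt\epsilon\,V(\lambda)$. For small $\epsilon$ we thus have $\hat R(L_1\lambda';\lambda)<\hat R(L\lambda';\lambda)$, which forces $\Phi(\lambda)<L\lambda'$.

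*Lower bound on the error.* Lemma 2 gives $\|h_\lambda\xi\|_M^2\ge(1-C\epsilon)V(\lambda)$, and $B(\lambda)^2\le\epsilon V(\lambda)$. For small $\epsilon$ the triangle inequality completes the proof. ∎

### A.4 Proof of Theorem 1

Fix $\epsilon$ and $L$ as in Lemma 3, and let $K=\max(16L^2,4/\epsilon)$. Define

$$T=\epsilon^{-1}\sum Z(\mu)\,1\{Z(\mu)>\epsilon V(\mu)\},$$

where the sum is over $\mu\in\mathcal G$ with $\mu\le\max(\lambda^\circ,\lambda_-)$. Work first on the event $|s^2-1|\le\epsilon$, and call $\lambda$ *noisy* if $V(\lambda)\ge K(R^\circ+T)$.

Lemma 3 applies to every noisy $\lambda$. Indeed,

$$V(L\lambda')\ge V(\lambda)/(4L^2)\ge4(R^\circ+T),$$

so $L\lambda'<\lambda^\circ\le\lambda_+$ and $B(L\lambda')^2\le R^\circ\le\epsilon V(\lambda')$. Moreover, each grid point $\mu\le2\lambda'$ has $V(\mu)>T$, which rules out $Z(\mu)>\epsilon V(\mu)$.

Thus, if $k\ge1$ and $\lambda_0,\dots,\lambda_{k-1}$ are noisy, then $2^{k-2}\lambda_-<\lambda_k<\lambda^\circ$. So there is a first index $i$ at which $\lambda_i$ is not noisy, and it satisfies $i<k_0$ and $\lambda_i\le\lambda^\circ$. At this index

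$$B(\lambda_i)^2\le R^\circ,\qquad V(\lambda_i)<K(R^\circ+T),\qquad Z\{\mu(\lambda_i)\}\le4\epsilon V(\lambda_i)+\epsilon T.$$

By Lemma 2, both $\|e(\lambda_i)\|^2$ and $\hat R(\lambda_i;\lambda_i)$ are at most $C(R^\circ+T)$. Lemma 1 and the monotonicity of $V$ now give

$$\sup_{k\ge k_0}\big\{\|e(\lambda_k)\|^2+V(\lambda_k)\big\}\le C(R^\circ+T).\tag{A.7}$$

On the event $|s^2-1|>\epsilon$, which has probability at most $Ce^{-c\nu}$, use Lemma 1 with $i=0$. It gives $\sup_k\|e(\lambda_k)\|^2\le2\|\xi\|_M^2+Cs^2V(0)$. By Cauchy–Schwarz, this event contributes at most $CV(0)e^{-c\nu}$ to the expectation. Lemma 2 bounds $ET$, and (a) follows.

The event $\{T=0,\ |s^2-1|\le\epsilon\}$ has the probability stated in (b). On it, Lemma 3 and (A.7) give the first two assertions.

For the third, suppose that $V(0)\ge4KL^{2k}R^\circ$. By induction with Lemma 3, for every $j\le k$ we have $\lambda_j'\le L^j\lambda_-$ and $V(\lambda_j)\ge V(0)/(4L^{2j})$, so that $\lambda_j$ is noisy. Hence $\|e(\lambda_k)\|^2\ge V(0)/(16L^{2k})$. If instead $V(0)<4KL^{2k}R^\circ$, the asserted lower bound is negative for large $C$. ∎

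### A.5 Proof of Corollary 1

In this paragraph and the next we use all $A$ coordinates. Put $b=a+2r$, $\Lambda=\mathrm{diag}(1,\dots,A)$, $\Delta=\mathrm{diag}(1+nq_j)$, and $W=\sqrt n\Lambda^{-a/2}\Gamma$. The min–max principle gives $q_j=0$ for $j\le j_0$ and $q_j\asymp j^b/n$ otherwise. Since $S+nQ\asymp n\Lambda^{2r}$,

$$\|Wu\|\asymp\|u\|,\qquad\|\Lambda^{b/2}Wu\|\asymp\|\Delta^{1/2}u\|.$$

The Heinz inequality (Kato 1961) states that, for positive definite $P_1$ and $P_2$, the bounds $\|W\|\le C$ and $\|P_1WP_2^{-1}\|\le C$ imply $\|P_1^tWP_2^{-t}\|\le C$ for $0\le t\le1$. Apply it to $W$ and $W^{-1}$ with $t=a/b$. We obtain $n\|\Gamma u\|^2\asymp u^T\Delta^{a/b}u$, and hence $M\asymp\mathrm{diag}(j^a)/n$.

It follows that $B(\lambda)$ is comparable to the norm of the bias, and that $E\|e_0\|^2\le C/n$. For $\lambda\in[\lambda_-,\lambda_+]$ put $J=(n/\lambda)^{1/b}$. Since $a+1<2b$,

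$$V(\lambda)\asymp\frac1n\sum_{j_0<j\le A}\frac{j^a}{\{1+(j/J)^b\}^2}\asymp\frac{J^{a+1}}n,\qquad v(\lambda)\le\frac{CJ^a}n.$$

Thus (V) holds and $d(\lambda)\ge cJ$. The values of $J$ on $\mathcal G$ form a geometric progression, and $\nu\ge n/2-1$. Both remainder terms in Theorem 1(a) are therefore $O(1/n)$.

Let $\lambda_{\rm opt}$ minimize the MISE, and take $\lambda^\circ=\min(\lambda_{\rm opt},\lambda_+)$. As $B$ is monotone and $V(\lambda_+)\le C/n$, (8) follows.

For the last claim take $\lambda^\circ=\min(\lambda_{\rm opt},nA^{-b/2})$. Then $R^\circ=o\{V(0)\}$, and the probability in Theorem 1(b) tends to 1. Its third assertion gives the result. ∎

### A.6 Proof of Proposition 1

Let $\lambda^\dagger$ be the smallest root of $F$, or $\infty$ if there is none. When $M$ is diagonal, $D(\ell,\lambda)$ is nonincreasing in $\lambda$. If $\lambda\le\lambda^\dagger<\infty$, then $D(\lambda^\dagger,\lambda)\ge0$, so $\Phi(\lambda)\le\lambda^\dagger$. If $\lambda<\lambda^\dagger$, then $D(\ell,\lambda)\le F(\ell)<0$ for $0<\ell\le\lambda$, so $\Phi(\lambda)>\lambda$. The iterates therefore either reach $\lambda^\dagger$ or increase strictly below it. In the latter case a finite limit is a root of $F$, by continuity. ∎

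### A.7 Proof of Theorem 2

Let $\delta=(a+1)/b$, so that $1/6\le\delta<2$. Whenever $J\to\infty$ and $J/A\to0$, Riemann sums and beta integrals give

$$V(\lambda)\sim\text{const}\cdot\frac{J^{a+1}}n,\qquad\frac{U(\lambda)}{V(\lambda)}\to\frac\delta2,\qquad\frac{\sum mh_\lambda^3(1-h_\lambda)^2}{U(\lambda)}\to\frac{(1+\delta)(2-\delta)}{12}.\tag{A.8}$$

*Localization.* Let $\lambda^\circ$ be the smaller of $\lambda_{\rm opt}$ and the solution of $V(\lambda)=\sqrt{R/n}$. Then $R^\circ=\{1+o(1)\}R$, and $J\to\infty$ at $\lambda^\circ$. By Theorem 1(b) there is a constant $C\ge2$ such that $\|e(\lambda_\infty)\|^2+V(\lambda_\infty)\le CR$ with probability tending to 1.

Define $\underline\lambda$ by $V(\underline\lambda)=CR$, so that $v(\underline\lambda)=o(R)$. Let $\overline\lambda\le\infty$ be the largest value with $B(\overline\lambda)^2\le5CR$. For $\lambda\ge\underline\lambda$,

$$\|h_\lambda\xi\|_M^2\le\|h_{\underline\lambda}\xi\|_M^2=\{1+o_p(1)\}CR.$$

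Hence $I=[\underline\lambda,\overline\lambda]$ contains both $\lambda^\circ$ and $\lambda_\infty$ with probability tending to 1.

*Uniform approximation.* By Kolmogorov's inequality, the largest partial sums of

$$\sum mh_{\underline\lambda}^2(\xi^2-1)\qquad\text{and}\qquad\sum mh_{\underline\lambda}(1-h_{\overline\lambda})\theta\xi$$

are $O_p[\{v(\underline\lambda)R\}^{1/2}]=o_p(R)$. By summation by parts, the sums remain uniformly $o_p(R)$ when their terms are multiplied by uniformly bounded rational functions of $q_j$ of bounded degree.

Let $P(t)=4t^3-3t^4$ and $h^\circ=h_{\lambda^\circ}$. For $\lambda\ge\lambda^\circ$ we have $0\le P(h^\circ)-P(h_\lambda)\le12(h^\circ)^3(1-h_\lambda)$. Thus, uniformly on $I$, each of

$$\|e(\lambda)\|^2,\qquad F(\lambda),\qquad\sum mz^2\{P(h^\circ)-P(h_\lambda)\}\quad(\lambda\ge\lambda^\circ)$$

differs by $o_p(R)$ from its expectation at fixed $\lambda$. It therefore suffices to bound $B(\lambda_\infty)^2+V(\lambda_\infty)$. Write $h=h_{\lambda_\infty}$.

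*The case $\lambda_\infty\ge\lambda^\circ$.* By Proposition 1, $F<0$ on $(0,\lambda_\infty)$. Integrating $12F(\lambda)/\lambda$ from $\lambda^\circ$ to $\lambda_\infty$ gives

$$\sum mz^2\{P(h^\circ)-P(h)\}\le6s^2\{V(\lambda^\circ)-V(\lambda_\infty)\}.$$

At a cost of $o_p(R)$ we may replace $s^2$ by 1 and $z^2$ by $\theta^2+1$, and then discard the nonnegative contribution of the 1. The factorization $1-P(t)=(1-t)^2(1+2t+3t^2)$ shows that

$$P(h^\circ)-P(h)\ge(1-h)^2-6(1-h^\circ)^2.$$

Hence $B(\lambda_\infty)^2+6V(\lambda_\infty)\le6R^\circ+o_p(R)$.

*The case $\lambda_\infty<\lambda^\circ$.* Here $B(\lambda_\infty)\le B(\lambda^\circ)$. If $\lambda^\circ\le2\lambda_\infty$, then $V(\lambda_\infty)\le4V(\lambda^\circ)$ and we are done.

Otherwise $1-h^\circ\ge2h(1-h)$. The equation $F(\lambda_\infty)=0$ and the bound $h(1-h)\le1/4$ give

$$B(\lambda^\circ)^2\ge4\sum m\theta^2h^3(1-h)^2\ge3U(\lambda_\infty)-o_p(R).$$

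By (A.8), $3U\ge V/5$ on $[\underline\lambda,\lambda^\circ]$ for large $n$. Thus $B(\lambda_\infty)^2+V(\lambda_\infty)\le6B(\lambda^\circ)^2+o_p(R)$.

*The lower bound.* Take $r=1/2$, so that $\delta=1$, and take $A=\lfloor n/2\rfloor$. Let $j=\lfloor\sqrt A\rfloor$ and $V_*=V(1/q_j)$. Let $\theta_j$ be the only nonzero coordinate of $\theta$, with $m_j\theta_j^2=12V_*$. With $x=\lambda q_j$, (A.8) gives, locally uniformly in $x\in(0,\infty)$,

$$\frac{\mathrm{MISE}(\lambda)}{V_*}\to\frac{12x^2}{(1+x)^2}+\frac1x,\qquad\frac{EF(\lambda)}{V_*}\to\frac{12x^2}{(1+x)^5}-\frac5{12x}.$$

Hence $R\asymp V_*$, and $x=1/2$ shows that $R\le\{10/3+o(1)\}V_*$.

The second limit is negative for every $x$, because $x^3/(1+x)^5\le108/3125<5/144$. Since $\underline\lambda q_j$ is bounded away from 0, the uniform approximation forces $\lambda_\infty q_j\to\infty$ in probability. Therefore $\|e(\lambda_\infty)\|^2\ge\{12-o_p(1)\}V_*\ge\{3.6-o_p(1)\}R$. ∎

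### A.8 Proof of Theorem 3

(a) For every $j$ we have $F(1/q_j)\ge m_jz_j^2/32-s^2V(1/q_j)$. By Proposition 1, when $\theta=0$,

$$s^2\le2\ \text{ and }\ z_j^2\ge\frac{64V(1/q_j)}{m_j}\quad\Longrightarrow\quad\lambda_\infty\le\frac1{q_j}\ \text{ and }\ \|e(\lambda_\infty)\|^2\ge\frac{m_jz_j^2}4.\tag{A.9}$$

Choose $j$ with $v(\mu)=m_j(1+\mu q_j)^{-2}$. Then

$$V(1/q_j)\le\max(1,\mu q_j)^2V(\mu)\le m_jd(\mu).$$

Thus the event $\{s^2\le2,\ z_j^2\ge64d(\mu)\}$ implies $\|e(\lambda_\infty)\|^2\ge16V(\mu)$. By independence, Markov's inequality, and the normal tail bound $P(|z_j|\ge x)\ge e^{-x^2}$ for $x\ge8$, this event has probability at least $\frac12e^{-64d(\mu)}$.

(b) Here $m_j=q_j=\exp(j^\zeta)/n$, so $mh_\lambda^2=h_\lambda(1-h_\lambda)/\lambda$. Put $u=\log(n/\lambda)$, which ranges over $[1,A^\zeta]$ as $\lambda$ ranges over $[\lambda_-,\lambda_+]$. The $j$th entry of $h_\lambda(1-h_\lambda)$ is comparable to $\exp(-|j^\zeta-u|)$. Counting the values $j^\zeta$ in unit intervals gives

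$$V(\lambda)\asymp e^uu^{1/\zeta-1}/n,\qquad d(\lambda)\asymp u^{1/\zeta-1}.$$

In particular, (V) holds with $\gamma=1/2$. The values of $u$ on $\mathcal G$ are spaced $\log2$ apart.

If $\zeta<1/2$, then $1/\zeta-1>1$, so both remainders in Theorem 1(a) are $O(1/n)$. Taking $\lambda^\circ=\min(\lambda_{\rm opt},\lambda_+)$ proves item 1.

If $\zeta>1/2$, then part (a) with $\mu=\lambda_-$ gives a lower bound $cn^{-1}\exp(A^\zeta-CA^{1-\zeta})$. This diverges, proving item 2.

If $\zeta<1$, take $\lambda^\circ=\min(\lambda_{\rm opt},ne^{-u_0})$ for a constant $u_0\ge1$. Then $R^\circ\le\min\mathrm{MISE}+C(u_0)/n$. For large $n$, the exceptional probability in Theorem 1(b) is at most $Ce^{-c\nu}$ plus $C\sum\exp(-cu^{1/\zeta-1})$, summed over grid values $u\ge u_0$. This sum tends to 0 as $u_0\to\infty$, uniformly in $n$, proving item 3.

If $\zeta=1$, then $V(1/q_j)/m_j$ is bounded. The $z_j$ are independent, so with probability tending to 1 we have $s^2\le2$ and some $j\ge A/2$ satisfies the hypothesis of (A.9). Then $\|e(\lambda_\infty)\|^2\ge16V(1/q_j)\ge4e^{A/2}/n$, proving item 4. ∎
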